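\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EPGS}{\mathrm{EPGS}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Top hits stay enriched under any correlation: A sharp bound on the share of false findings among the smallest P-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Significance.} Large screens are usually followed up by taking a short list of the smallest P-values. For independent tests, the list becomes more reliable as the screen grows. Real tests are correlated, often strongly. We prove a guarantee for the list that holds under every correlation of normally distributed errors. The correlation enters only through the distribution of the smallest P-value under the global null hypothesis, which is already used to set significance thresholds.

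\begin{abstract}
Vsevolozhskaya et al.\ showed that, for independent tests, the expected proportion of genuine signals (EPGS) at the top of a list of P-values tends to one when the rate of genuine signals is constant or falls logarithmically in the number of tests. We extend this result to two-sided normal tests with an arbitrary correlation matrix. Effects are drawn independently from any sign-symmetric distribution, and the null hypothesis may be an interval. We bound $1-\EPGS$, for every number of tests and every list length, by an average over the null distribution of the minimum P-value. For the top hit and bounded effects, the bound is asymptotically an equality under independence. With a fixed effect distribution, EPGS for a list of fixed length tends to one whenever the expected largest absolute error $w$ tends to infinity. For bounded effects we find the worst-case value of $1-\EPGS$ up to constants. If a fraction $h\le 1/2$ of the effects equal $\pm\mu$ and the rest are zero, it has order $1/(1+he^{\mu w})$. The same rate holds among studies in which no P-value reaches the Bonferroni threshold. Examples show that neither sign symmetry nor joint normality can be dropped.
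\end{abstract}

A study that screens many predictors usually ends with a few top hits, and its value depends on how many of them are real. Vsevolozhskaya, Kuo, Ruiz, Diatchenko and Zaykin \cite{source} examined how this share changes with the number of tests, $k$. They found that the smallest P-value comes from a genuine signal with probability tending to one if the rate $h$ of genuine signals is constant. For normal statistics they obtained the same limit when $h$ falls like $1/\ln k$, and they showed that the limit is zero when $kh$ tends to a constant. These limits concern independent tests and a point null hypothesis. Local correlation was addressed by appeal to an effective number of tests \cite{kuo}. Enrichment in studies without significant results was supported by simulation and by an approximation.

The independent case is now well understood. In the two-groups model, the chance that a hit is false is its local false discovery rate \cite{efron}, which can be controlled at the edge of a rejection set \cite{soloff}. The limits imposed by weak or rare signals are also known \cite{donoho,chi}. With dependent tests, one can use the joint distribution to construct a better ranking \cite{heller}, but this does not say how the ordinary P-value ranking behaves. Results for independent tests do not transfer automatically. The Benjamini--Hochberg procedure can exceed its nominal level for correlated two-sided normal tests \cite{dobriban}, even by an unbounded factor \cite{lei}. Wei \cite{wei} has bounded its error uniformly over correlation matrices. These three papers treat fixed effects and a rejection rule that may select nothing, whereas a list of top hits is always reported. Work on near-maximal values of Gaussian vectors \cite{ding,shen} is also related, but concerns the errors and their near-ties and does not give the share of genuine signals in such a list.

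The reason for expecting a general guarantee can be seen from a single test that comes first with a given statistic. That statistic may consist of a small effect and a large error, or of a large effect and a small error. A large error at one test tends to enlarge the absolute errors at the others, whether the correlations are positive or negative, and so creates competitors. Coming first is therefore evidence for a large effect. We make this argument exact, and combine it with a comparison between the winning statistic and the largest error. The result is an inequality that needs no sparsity, mixing or eigenvalue condition on the correlation matrix. To our knowledge it is the first enrichment guarantee of this generality.

\section*{Results}

We observe statistics
\[
X_j=\gamma_j+Z_j,\qquad j=1,\dots,k,\qquad Z\sim N(0,R),
\]
where $R$ is any correlation matrix, possibly singular. The effects $\gamma_j$ are independent of $Z$ and are independent draws from a distribution $\Gamma$ that is symmetric about zero. The P-value of test $j$ is $p(|X_j|)$, where $p(x)=2\{1-\Phi(x)\}$. Equivalently, $X_j^2$ is a chi-squared statistic with one degree of freedom and noncentrality $\gamma_j^2$. Ties in rank are resolved in favor of the smaller index.

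Fix $\gamma^0\ge0$. A signal is \emph{genuine} ($H_A$) if $|\gamma_j|>\gamma^0$ and \emph{null} ($H_0$) otherwise. Put $h=\Pr(H_A)>0$ and $\pi=1-h$. Let $\EPGS_u$ be the expected proportion of genuine signals among the $u$ smallest P-values. We call a hit \emph{erroneous} if $\sgn(X_j)\gamma_j\le\gamma^0$, that is, if it is null or has the wrong sign. If $D_u$ is the expected proportion of erroneous hits among the top $u$, then $1-\EPGS_u\le D_u$.

The correlation matrix enters our bounds through
\[
M=\max_j|Z_j|,\qquad P_0=p(M),\qquad w=E(M).
\]
Thus $P_0$ is the minimum P-value that the study would give if every effect were zero. For independent tests, $w=\sqrt{2\ln k}+o(1)$.

The effect distribution enters through a single test. Let $Y=\gamma+|Z_1|$, with $\gamma\sim\Gamma$ independent of $Z_1$, and define
\begin{equation}\label{def}
S(y)=\Pr(Y>y),\qquad \ell(y)=\Pr(\gamma\le\gamma^0\mid Y=y),\qquad \lambda(v)=\ell\{S^{-1}(v)\}.
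\end{equation}
We set $\ell(y)=1$ for $y\le\gamma^0$, and $\lambda(v)=1$ for $v\ge1$. The function $\lambda$ is a directional local false discovery rate, evaluated at the upper $v$-quantile of $Y$. It is nondecreasing and does not depend on $k$ or $R$. Our main result is proved in Sections S1 and S2 of \emph{SI Text}.

\begin{theorem}\label{main}
For every $k$, every $1\le u\le k$, every correlation matrix $R$ and every symmetric $\Gamma$,
\begin{equation}\label{bound}
1-\EPGS_u\;\le\;D_u\;\le\;c_u\,E\{\lambda(uP_0)\},
\end{equation}
where $c_1=1$ and $c_u=(1-1/u)^{1-u}<e$ for $u\ge2$.
\end{theorem}

Adding tests can only lower $P_0$, so it can only improve this guarantee. The theorem also gives a precise form to the effective number of tests. Suppose that $P_0$ is stochastically no larger than the minimum of $k_e$ independent uniform variables. Then the correlated study has at least the guarantee of a study with $k_e$ independent tests.

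We next let the study grow, allowing $R$ and $u$ to change with $k$. Write $\tilde F$ for the distribution function of the P-value of a genuine signal, with $\tilde F(v)=1$ for $v\ge1$.

\begin{corollary}\label{cor}
(a) Let $\Gamma$ and $\gamma^0$ be fixed. If $uP_0\to0$ in probability, then $D_u\to0$ and $\EPGS_u\to1$. In particular, this holds if $u$ is fixed and $w\to\infty$.

(b) Let $\gamma^0=0$. Then $\lambda(v)\le4v/\{h\tilde F(v)\}$ for all $v>0$. Hence, with $\Gamma$ and $h$ allowed to depend on $k$ in any way, $\EPGS_u\to1$ whenever
\begin{equation}\label{crit}
\frac{h\,\tilde F(uP_0)}{uP_0}\to\infty\quad\text{in probability}.
\end{equation}
For independent tests, fixed $u$ and $h\le1/2$, condition \eqref{crit} is equivalent to $kh\tilde F(1/k)\to\infty$, and it is also necessary for $\EPGS_u\to1$.
\end{corollary}

The condition $w\to\infty$ is mild. Suppose that some $n$ of the tests have pairwise correlations at most $\bar\rho\in[0,1)$. By the Sudakov--Fernique inequality \cite{adler}, $w$ is at least $\sqrt{1-\bar\rho}$ times the expected maximum of $n$ independent standard normal variables. Enrichment is therefore complete even if every pair of errors has correlation $0.99$. Because $\gamma^0$ is arbitrary, part (a) also shows that the true effect size of the top hit converges in probability to the upper endpoint of $\Gamma$.

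For bounded effects, which include every finite mixture, we can determine the speed of enrichment and show that Theorem \ref{main} is sharp. For $x\ge0$ define
\[
\eta(x)=\frac{E\{\cosh(\gamma x);\,H_0\}}{E\{\cosh(\gamma x)\}},
\]
where $E(V;A)$ denotes the expectation of $V$ times the indicator of $A$.

\begin{theorem}\label{rate}
Suppose that $|\gamma|\le B$ and $h\le1/2$. There are positive constants $c$ and $C$, depending only on $B$ and $u$, such that
\begin{equation}\label{twosided}
D_u\le C\,\eta(w)\quad\text{for every }R,\qquad\quad 1-\EPGS_u\ge c\,\eta(w)\quad\text{for independent tests}.
\end{equation}
Moreover, for independent tests and fixed $\Gamma$ and $\gamma^0$, the ratio $(1-\EPGS_1)/E\{\lambda(P_0)\}$ tends to one as $k\to\infty$.
\end{theorem}

Thus, for a given $w$, independence is the least favorable correlation up to a constant factor, and the constant $c_1=1$ in Eq.~\ref{bound} cannot be lowered. As an illustration, let genuine effects equal $\pm\mu$ and null effects equal zero. Then
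\[
\eta(w)=\frac{\pi}{\pi+h\cosh(\mu w)},
\]
so $\EPGS_u\to1$ under every correlation if $he^{\mu w}\to\infty$. For independent tests, $\EPGS_u\to1$ exactly when
\[
h\exp\bigl(\mu\sqrt{2\ln k}\bigr)\to\infty .
\]
This locates the boundary between the rates $1/\ln k$ and $1/k$ considered in ref.~\cite{source}. Every negative power of $\ln k$ is slow enough, and every negative power of $k$ is too fast.

Finally, consider studies with no significant result. Fix $0<\alpha\le1/2$, define $b$ by $p(b)=\alpha/k$, and let $N$ be the event that all P-values are at least $\alpha/k$. This event can be very rare when signals are present, so the preceding bounds do not imply anything about it.

\begin{theorem}\label{nonsig}
Suppose that $|\gamma|\le B$, $h\le1/2$, and $k$ is large enough that $b>B$. Both inequalities in Eq.~\ref{twosided} remain true when $D_u$ and $\EPGS_u$ are computed conditionally on $N$. The constant $C$ depends only on $B$ and $u$, and $c$ depends only on $B$, $u$ and $\alpha$.
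\end{theorem}

Discarding every study with a significant result therefore leaves the worst-case rate of enrichment unchanged.

\section*{Discussion}

Under correlation, the useful measure of the amount of testing is the size of the largest error. The raw count $k$ is not enough: Example 1 in \emph{SI Text} has $k\to\infty$ with EPGS bounded away from one. The distribution of $P_0$ can be simulated from $R$, so Eq.~\ref{bound} can be evaluated for any proposed effect distribution. For a particular correlation matrix the bound may be conservative, and our conditions for enrichment are then sufficient without being necessary.

Two assumptions do real work. The first is that an effect is as likely to be positive as negative, as happens when the coding of each predictor is unrelated to its effect. If all genuine effects have one sign, a shared error of the opposite sign can put null tests at the top however many tests are run (Example 2). The second is joint normality of the errors, which cannot be replaced by normality of each error separately (Example 3). Theorem \ref{main} does extend to chi-squared statistics with several degrees of freedom under a point null hypothesis (Section S6). For $t$ statistics with fixed degrees of freedom and bounded effects, the likelihood ratio is bounded, and complete enrichment fails even for independent tests \cite{chi}.

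Our model allows arbitrary correlation among errors but keeps the effects independent. In a genetic study, linkage disequilibrium also spreads the effect of a causal variant to its neighbors, and we do not treat that dependence. Theorem \ref{nonsig} is proved only for bounded effects. Within these limits, the conclusion of ref.~\cite{source} does not depend on the tests being independent or only locally correlated.

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{SI Text}

Section S1 gives two inequalities for the errors, and Section S2 uses them to prove Theorem \ref{main}. Sections S3, S4 and S5 prove Corollary \ref{cor}, Theorem \ref{rate} and Theorem \ref{nonsig}. Section S6 contains the chi-squared extension and the examples.

We use two standard facts. Write $Q(x)=\Pr(M\le x)$. First, every Gaussian measure, singular or not, is log-concave \cite{prekopa}. This implies that $Q$ is log-concave. It also implies Anderson's inequality \cite{anderson}: if $W$ is a centered Gaussian vector, $K$ is a convex Borel set symmetric about zero, and $z$ is a fixed vector, then $\Pr(W+rz\in K)$ is nonincreasing in $r\ge0$. Second, $M$ is a 1-Lipschitz function of a standard normal vector, so Gaussian concentration \cite{blm} gives
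\begin{equation}\label{conc}
\Pr(M\le w-s)\le e^{-s^2/2},\qquad \Pr(M\ge w+s)\le e^{-s^2/2}\qquad(s\ge0).
\end{equation}

\section*{S1. Two inequalities for absolute errors}

Put $r_j=|Z_j|$. The first lemma is a known consequence of Anderson's inequality. The argument goes back to \v{S}id\'ak \cite{sidak}, and Wei \cite{wei} uses it in the proof of his maximal inequality. We include the short proof.

\begin{lemma}\label{mono}
Fix $i$, and let $\psi_j:[0,\infty)\to[0,1]$, $j\ne i$, be nonincreasing. Then
\[
G(r)=E\Bigl\{\prod_{j\ne i}\psi_j(r_j)\Bigm| r_i=r\Bigr\}
\]
has a version that is nonincreasing in $r$.
\end{lemma}

\begin{proof}
The variables $W_j=Z_j-R_{ij}Z_i$ form a centered Gaussian vector $W$ independent of $Z_i$. Since $W$ and $-W$ have the same distribution, we may take
\[
G(r)=E\prod_{j\ne i}\psi_j(|W_j+R_{ij}r|).
\]
Write $\psi_j(|z|)=\int_0^1\mathbf 1\{\psi_j(|z|)>s\}\,ds$. For each $s$, the set $\{z:\psi_j(|z|)>s\}$ is empty or is an interval symmetric about zero. Hence $G(r)$ is a mixture of probabilities that $(W_j+R_{ij}r)_{j\ne i}$ lies in a symmetric box. Each of these is nonincreasing in $r$ by Anderson's inequality.
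\end{proof}

The second lemma applies the rearrangement step of the Neyman--Pearson lemma to one coordinate at a time.

\begin{lemma}\label{rearr}
Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing, with $E\psi(r_1)=1-v$ and $0<v\le1$. Then
\[
E\prod_{j=1}^k\psi(r_j)\le\Pr(P_0>v).
\]
\end{lemma}

\begin{proof}
Choose $x\ge0$ with $p(x)=v$, and put $\chi(r)=\mathbf 1\{r<x\}$. Then $E\chi(r_i)=E\psi(r_i)$. For any bounded nonincreasing $G$,
\[
\{\chi(r)-\psi(r)\}\{G(r)-G(x)\}\ge0\quad\text{for all }r\ge0,
\]
and so $E\{\psi(r_i)G(r_i)\}\le E\{\chi(r_i)G(r_i)\}$. By Lemma \ref{mono}, replacing the $i$th factor $\psi$ by $\chi$ cannot decrease the expected product, provided the other factors are nonincreasing. Since $\chi$ is nonincreasing, we can make this replacement for $i=1,\dots,k$ in turn. The final expectation is $\Pr(M<x)=\Pr(P_0>v)$.
\end{proof}

\section*{S2. Proportion of erroneous hits under arbitrary correlation}

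We first record the properties of the functions in Eq.~\ref{def}. Let $g$ be the density of $|Z_1|$, equal to zero on $(-\infty,0]$, and put
\[
f_0(y)=\int_{\gamma\le\gamma^0}g(y-\gamma)\,d\Gamma(\gamma),\qquad
f_1(y)=\int_{\gamma>\gamma^0}g(y-\gamma)\,d\Gamma(\gamma).
\]
For $y>\gamma^0$ we have $f_0(y)>0$ and $\ell=f_0/(f_0+f_1)$. For such $y$,
\begin{equation}\label{ratio}
\frac{g(y-\gamma)}{g(y-\gamma^0)}=\mathbf 1\{\gamma<y\}\exp\Bigl\{(\gamma-\gamma^0)y-\tfrac12\gamma^2+\tfrac12(\gamma^0)^2\Bigr\}.
\end{equation}
This ratio is nonincreasing in $y$ if $\gamma\le\gamma^0$, and is nondecreasing with limit infinity if $\gamma>\gamma^0$. It follows that $\ell$ is nonincreasing and, by monotone convergence, that $\ell(y)\to0$ as $y\to\infty$. The function $S$ is continuous and positive, and is strictly decreasing wherever $S<1$. Thus $S^{-1}$ is well defined on $(0,1)$, $\lambda$ is nondecreasing, and $\lambda(v)\to0$ as $v\to0$. We put $S^{-1}(v)=-\infty$ for $v\ge1$ and $\ell(-\infty)=1$.

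The proof of Theorem \ref{main} has four steps.

\paragraph{Step 1: reduction to one hit.}
Retain each test with probability $1/u$, independently of the other tests and of $(\gamma,Z)$. Let $J$ be the retained test with the smallest P-value. If nothing is retained, all events that mention $J$ are taken to be false. Given $(\gamma,Z)$, the test of rank $j$ is $J$ with probability $u^{-1}(1-1/u)^{j-1}$. For $j\le u$ this is at least $1/(uc_u)$. Therefore
\begin{equation}\label{thin}
\text{proportion of erroneous hits among the top }u\;\le\;c_u\Pr(J\text{ is erroneous}\mid\gamma,Z).
\end{equation}

\paragraph{Step 2: aligning each effect with its error.}
Put
\[
\gamma_j'=\sgn(Z_j)\gamma_j,\qquad Y_j=r_j+\gamma_j'=\sgn(Z_j)X_j .
\]
By symmetry of $\Gamma$, the $\gamma_j'$ are independent draws from $\Gamma$ given $Z$, and hence are independent of $Z$. Also $|Y_j|=|X_j|$. Let $I$ be the retained test with the largest $Y_j$, with ties again going to the smaller index. Put $T=Y_I$, or $T=-\infty$ if nothing is retained. We claim that, almost surely,
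\begin{equation}\label{incl}
J\text{ is erroneous}\quad\Longrightarrow\quad\gamma_I'\le\gamma^0 .
\end{equation}
Suppose that $J$ is erroneous. If $Y_J>0$, then $Y_J=|X_J|$ while $Y_j\le|X_j|$ for all $j$, so $I=J$ and $\gamma'_I=\sgn(X_J)\gamma_J\le\gamma^0$. If $Y_J<0$, then $-\gamma_J'=\sgn(X_J)\gamma_J\le\gamma^0$, so $|X_J|=-\gamma_J'-r_J\le\gamma^0$. In that case $\gamma_I'\le Y_I\le|X_I|\le|X_J|\le\gamma^0$. This proves the claim.

\paragraph{Step 3: coming first is evidence for a large effect.}
For later use we include a ceiling $t\in(0,\infty]$ and the event $N_t=\{Y_j\le t\text{ for all }j\}$. We show that
\begin{equation}\label{post}
\Pr(\gamma_I'\le\gamma^0,\;N_t)\le E\{\ell(T);\,N_t\}.
\end{equation}

Fix $i$ and a real $y\le t$, and suppose that test $i$ is retained with $Y_i=y$. The event $\{I=i\}\cap N_t$ then requires, for each $j\ne i$, that $Y_j\le t$ and that $j$ is not a retained test that outranks $i$. Given $Z$, these requirements are independent, with probabilities $\psi_{j,y}(r_j)$, where
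\[
\psi_{j,y}(r)=\Bigl(1-\frac1u\Bigr)\Pr(\gamma\le t-r)+\frac1u\times
\begin{cases}\Pr(\gamma<y-r),&j<i,\\ \Pr(\gamma\le y-r),&j>i.\end{cases}
\]
Each $\psi_{j,y}$ is nonincreasing. Let $G_{i,y}$ be the corresponding function constructed in Lemma \ref{mono}. For a Borel set $A$, the measure $\Pr(I=i,\,\gamma_i'\in A,\,N_t,\,T\in dy)$ has density
\[
\frac1u\int_A g(y-\gamma)\,G_{i,y}(y-\gamma)\,d\Gamma(\gamma),\qquad y\le t .
\]
Call this density $d_0(y)$ for $A=(-\infty,\gamma^0]$ and $d_1(y)$ for $A=(\gamma^0,\infty)$. If $y>\gamma^0$, put $G^*=G_{i,y}(y-\gamma^0)$. Since $G_{i,y}$ is nonincreasing,
\[
d_0(y)\le f_0(y)\,G^*/u,\qquad d_1(y)\ge f_1(y)\,G^*/u .
\]
Hence $d_0f_1\le d_1f_0$, which is the same as $d_0\le\ell\cdot(d_0+d_1)$. The last inequality also holds for $y\le\gamma^0$, where $\ell=1$. Integrating over $y$ and summing over $i$ proves Eq.~\ref{post}.

\paragraph{Step 4: the size of the winning score.}
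For real $y$, let $\psi(r)=1-u^{-1}\Pr(\gamma>y-r)$. This function is nonincreasing, $E\psi(r_1)=1-S(y)/u$, and $\Pr(T\le y\mid Z)=\prod_j\psi(r_j)$. Lemma \ref{rearr} gives
\begin{equation}\label{tail}
\Pr(T\le y)\le\Pr\{uP_0>S(y)\}\le\Pr\{S^{-1}(uP_0)\le y\}.
\end{equation}
Thus $T$ is stochastically at least $S^{-1}(uP_0)$. Since $\ell$ is nonincreasing, $E\ell(T)\le E\lambda(uP_0)$.

Equations \ref{thin}, \ref{incl} and \ref{post} together give
\begin{equation}\label{master}
E(\text{proportion of erroneous hits among the top }u;\,N_t)\le c_u\,E\{\ell(T);\,N_t\}.
\end{equation}
Taking $t=\infty$ and applying Step 4 proves Theorem \ref{main}.\qed

\section*{S3. Limiting behavior with constant or decreasing rates of genuine signals}

For part (a) of Corollary \ref{cor}, recall that $0\le\lambda\le1$ and $\lambda(v)\to0$ as $v\to0$. Hence $E\lambda(uP_0)\to0$ if $uP_0\to0$ in probability. If $w\to\infty$, then Eq.~\ref{conc} gives $M\to\infty$ and $P_0\to0$ in probability.

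For part (b), note that $\tilde F$ is concave with $\tilde F(0)=0$. Indeed, its derivative at $v=p(x)$ is $E\{e^{-\gamma^2/2}\cosh(\gamma x)\mid H_A\}$, which increases with $x$. Put $K=h\tilde F(v)/v$. There is nothing to prove if $K\le4$, so assume $K>4$, which forces $v<1/4$. Let $q=4v/K<v$, and choose $x>0$ with $p(x)=q$. Symmetry of $\Gamma$, the triangle inequality and concavity give
\[
S(x)\ge\tfrac12\Pr(\gamma\ne0,\ |\gamma|+|Z_1|>x)\ge\tfrac12h\tilde F(q)\ge\tfrac12h\,\frac qv\,\tilde F(v)=2v .
\]
Therefore $S^{-1}(2v)\ge x$. Since $S(Y)$ is uniform and $\lambda$ is nondecreasing,
\[
v\lambda(v)\le\int_0^{2v}\lambda(s)\,ds=\Pr\{\gamma\le0,\ Y>S^{-1}(2v)\}\le\Pr(|Z_1|>x)=q .
\]
This proves $\lambda(v)\le4/K$. The sufficiency of condition \eqref{crit} follows from Theorem \ref{main} and $\lambda\le1$.

Now let the tests be independent, with $u$ fixed and $h\le1/2$. By monotonicity and concavity, the ratio of $\tilde F(v)/v$ to $k\tilde F(1/k)$ lies between $1$ and $1/(kv)$. Also, $kP_0$ converges in distribution to a standard exponential variable. Thus condition \eqref{crit} is equivalent to $kh\tilde F(1/k)\to\infty$.

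If this fails, then $kh\tilde F(1/k)\le L$ along a subsequence, for some finite $L$. Consider the event that exactly one P-value is at most $1/k$ and that it belongs to a null test. Its probability is
\[
\pi\bigl\{1-\pi/k-h\tilde F(1/k)\bigr\}^{k-1}\ge\tfrac12e^{-L-1}+o(1).
\]
On this event the top hit is null. Hence $1-\EPGS_u\ge e^{-L-1}/(2u)+o(1)$ along the subsequence.\qed

\section*{S4. Rate of enrichment for bounded effects}

Assume $|\gamma|\le B$ and $h\le1/2$, and write $y_+=\max(y,0)$. The derivative of $\ln\eta(x)$ is a weighted average of $|\gamma|\tanh(|\gamma|x)$ over null effects, minus the average with the same weights over all effects. The averaged quantity lies in $[0,B]$ and is nondecreasing in $|\gamma|$, so the derivative lies in $[-B,0]$. Consequently $\eta$ is nonincreasing and
\begin{equation}\label{lip}
\eta(x)\le\eta(x')\,e^{B(x'-x)_+}\qquad(x,x'\ge0).
\end{equation}
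Also $\eta(0)=\pi\ge1/2$.

\paragraph{Upper bound.}
For $y>B$,
\begin{equation}\label{ellform}
\ell(y)=\frac{E(e^{\gamma y-\gamma^2/2};\,\gamma\le\gamma^0)}{E(e^{\gamma y-\gamma^2/2})}
\le e^{B^2/2}\,\frac{E\{\cosh(\gamma y);\,H_0\}+h/2}{E\{\cosh(\gamma y)\}}\le2e^{B^2/2}\eta(y),
\end{equation}
because $E\{\cosh(\gamma y);H_0\}\ge\pi\ge h/2$. For $y\le B$, Eq.~\ref{lip} gives $\eta(y_+)\ge e^{-B^2}/2$. Thus $\ell(y)\le2e^{B^2}\eta(y_+)$ for all $y$. Another use of Eq.~\ref{lip} yields
\begin{equation}\label{ellT}
\ell(T)\le2e^{B^2}\eta(w)\,e^{B(w-T_+)_+}.
\end{equation}

Put $a=\sqrt{2\ln(2u)}$. For $y\ge0$ we have $p(y+a)\le e^{-a^2/2}p(y)$ and $S(y)\ge\Pr(\gamma\ge0)\,p(y)\ge p(y)/2$. Hence $S(y)\ge u\,p(y+a)$, and Eq.~\ref{tail} gives
\begin{equation}\label{TQ}
\Pr(T\le y)\le Q(y+a)\qquad(y\ge0).
\end{equation}
For $s\ge0$, the event $\{w-T_+\ge a+s\}$ is empty if $w-a-s<0$, and otherwise equals $\{T\le w-a-s\}$. By Eqs.~\ref{TQ} and \ref{conc}, its probability is at most $e^{-s^2/2}$. The last factor in Eq.~\ref{ellT} therefore has expectation bounded in terms of $B$ and $u$ only. Equation \ref{master} with $t=\infty$ gives $D_u\le C\eta(w)$.

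\paragraph{Lower bound.}
Let the tests be independent, and put $M_X=\max_j|X_j|$. The pairs $(\gamma_j,|X_j|)$ are independent and identically distributed. Given all the $|X_j|$, the top hit is therefore null with probability $\ell_X(M_X)$, where
\begin{equation}\label{ellX}
\ell_X(x)=\frac{E\{e^{-\gamma^2/2}\cosh(\gamma x);\,H_0\}}{E\{e^{-\gamma^2/2}\cosh(\gamma x)\}}\ge e^{-B^2/2}\eta(x).
\end{equation}
By Eq.~\ref{conc}, $M_X\le M+B\le w+B+2$ with probability at least $1/2$. Equation \ref{lip} now gives
\[
1-\EPGS_u\ge\frac1u\,E\ell_X(M_X)\ge\frac1{2u}\,e^{-B^2/2-B(B+2)}\,\eta(w).
\]

\paragraph{Asymptotic equality.}
Let the tests be independent, with $u=1$ and with $\Gamma$ and $\gamma^0$ fixed. Then $S(T)$ and $P_0$ are both distributed as the minimum of $k$ independent uniform variables, so $E\lambda(P_0)=E\ell(T)$. Since $Y_j\ge-B$ for all $j$, we have $M_X=T$ whenever $T>B$.

For $y>B$, the fractions defining $\ell(y)$ and $\ell_X(y)$ in Eqs.~\ref{ellform} and \ref{ellX} have the same denominator. Their numerators differ by $E(e^{\gamma y-\gamma^2/2};\,\gamma<-\gamma^0)$, which tends to zero as $y\to\infty$. The numerator of $\ell_X$ is at least $\pi e^{-B^2/2}$. Thus $\ell_X(y)/\ell(y)\to1$, and for each $\varepsilon\in(0,1)$ there is $y_0>B$ such that
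\[
E\ell(T)\ge1-\EPGS_1\ge(1-\varepsilon)\bigl[E\ell(T)-\{1-S(y_0)\}^k\bigr].
\]
The term $\{1-S(y_0)\}^k$ is exponentially small in $k$. It is negligible compared with $E\ell(T)\ge c\,\eta(w)\ge ce^{-Bw}/2$, since $w=\sqrt{2\ln k}+o(1)$. Letting $k\to\infty$ and then $\varepsilon\to0$ completes the proof of Theorem \ref{rate}.\qed

\section*{S5. Studies without significant findings}

Since $Y_j\ge-B>-b$ and $|Y_j|=|X_j|$, the event $N=\{M_X\le b\}$ equals the event $N_b$ of Section S2. By Eqs.~\ref{master} and \ref{ellT}, the upper bound will follow once we bound $E\{e^{B(w-T_+)_+}\mid N\}$ in terms of $B$ and $u$.

We have $\Pr(N)\ge Q(b-B)>0$. Bonferroni's inequality gives $Q(b)\ge1-\alpha\ge1/2$, and so $w\le b+2$ by Eq.~\ref{conc}. For $0\le x\le b-2B$, monotonicity and log-concavity of $Q$ give
\[
Q(b-B)\ge Q\Bigl(\frac{x+b}2\Bigr)\ge\sqrt{Q(x)Q(b)}\ge\sqrt{Q(x)/2}.
\]
Let $s\ge2B+2$. If $w-a-s\ge0$, then $x=w-s$ lies in $[0,b-2B]$, and Eqs.~\ref{TQ} and \ref{conc} give
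\[
\Pr(w-T_+\ge a+s\mid N)\le\frac{Q(w-s)}{Q(b-B)}\le\sqrt{2Q(w-s)}\le\sqrt2\,e^{-s^2/4}.
\]
If $w-a-s<0$, the event on the left is empty. This tail bound gives the required bound on the conditional expectation.

For the lower bound, let the tests be independent. The event $N$ is determined by the $|X_j|$. By Eq.~\ref{ellX} and monotonicity of $\eta$, the top hit is null with conditional probability at least $e^{-B^2/2}\eta(b)$. Moreover,
\[
\Pr(M>b)=1-(1-\alpha/k)^k\ge\alpha/2,
\]
so Eq.~\ref{conc} gives $b\le w+\sqrt{2\ln(2/\alpha)}$. By Eq.~\ref{lip}, the conditional value of $1-\EPGS_u$ is at least
\[
u^{-1}\exp\bigl\{-B^2/2-B\sqrt{2\ln(2/\alpha)}\bigr\}\,\eta(w).
\]
This proves Theorem \ref{nonsig}.\qed

\section*{S6. Other chi-squared statistics and the role of the assumptions}

\paragraph{Several degrees of freedom.}
Let $X_j=\gamma_j+Z_j$ take values in $\mathbb R^d$, with P-values computed from $\|X_j\|^2$. Suppose that the $Z_j$ are jointly Gaussian, each standard normal in $\mathbb R^d$, with arbitrary cross-covariances. Let the $\gamma_j$ be independent draws from a rotation-invariant distribution, independent of the errors, and let $H_0$ be $\gamma_j=0$. Define $p$ and $g$ from the $\chi_d$ distribution, and put $P_0=p(\max_j\|Z_j\|)$. Define $\lambda$ by Eq.~\ref{def}, with $\gamma^0=0$ and with $Y$ the sum of a $\chi_d$ variable and an independent copy of the first coordinate of $\gamma_1$. Then $1-\EPGS_u\le c_uE\lambda(uP_0)$, and $\lambda(v)\to0$ as $v\to0$.

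To see this, put $r_j=\|Z_j\|$, $\gamma_j'=\langle\gamma_j,Z_j\rangle/r_j$ and $Y_j=r_j+\gamma_j'$. Lemma \ref{mono} still holds, as in the treatment of group tests in ref.~\cite{wei}. Indeed, regress the other errors on $Z_i$, fix the direction of $Z_i$, apply Anderson's inequality to products of centered balls, and average over the direction, which is independent of $r_i$. Lemma \ref{rearr} follows as before. The ratio in Eq.~\ref{ratio} acquires the factor $(1-\gamma/y)^{d-1}$ and keeps its monotonicity and its limit.

By rotation invariance, the $\gamma_j'$ are independent and identically distributed, and are independent of the errors. We have $Y_j\le\|X_j\|$, with equality for null tests. Thus, if $J$ is null, then $I=J$ and $\gamma_I'=0$. This replaces Eq.~\ref{incl}. Steps 1, 3 and 4 are unchanged, with ``null'' in place of ``erroneous.''

In the examples below, $\gamma^0=0$, and $\mu>0$ and $h\in(0,1)$ are fixed.

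\paragraph{Example 1: many tests are not enough.}
Let genuine effects be $\pm\mu$. Take $Z_2=\dots=Z_k$, with $Z_1$ independent of them. If test 1 is null and $|Z_1|>|Z_2|+\mu$, it is the top hit. Hence $1-\EPGS_1\ge\pi\Pr(|Z_1|>|Z_2|+\mu)>0$ for every $k\ge2$.

\paragraph{Example 2: sign symmetry cannot be dropped.}
Let all genuine effects equal $+\mu$. Take $Z_j=(V+\varepsilon_j)/\sqrt2$, with $V,\varepsilon_1,\varepsilon_2,\dots$ independent and standard normal. Then $w\to\infty$. Within each of the null and genuine groups, the largest and smallest $\varepsilon_j$ are $\pm\sqrt{2\ln k}+o_P(1)$. The largest $|X_j|$ in the two groups are therefore
\[
\sqrt{\ln k}+|V|/\sqrt2+o_P(1)\quad\text{and}\quad\sqrt{\ln k}+|\mu+V/\sqrt2|+o_P(1),
\]
respectively. In the limit, a null test comes first exactly when $V<-\mu/\sqrt2$. Thus $\EPGS_1\to\Phi(\mu/\sqrt2)<1$.

\paragraph{Example 3: joint normality cannot be dropped.}
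Let genuine effects be $\pm\mu$, and put $\delta=1/(2k)$. With probability $1/2$, draw $U_1,\dots,U_k$ independently and uniformly from $(\delta,\delta+1/2)$. Otherwise, choose one index at random, draw its $U_j$ uniformly from $(0,\delta)$, and draw the rest uniformly from $(\delta+1/2,1)$. Each $U_j$ is uniform on $(0,1)$. Define $Z_j$ by $p(|Z_j|)=U_j$, with independent random signs. Each $Z_j$ is then standard normal, and $P_0\to0$ in probability. In the second case, however, the chosen test is the top hit for all large $k$, whatever the effects are. It is null with probability $\pi$, so $\limsup\EPGS_1\le1-\pi/2$.

\end{document}
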